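# The Price of Nonnegativity in Multi-Epoch Matrix Factorization Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Choquette-Choo, McMahan, Rush and Thakurta compute multi-epoch matrix mechanisms under the constraint that the encoder's Gram matrix is entrywise nonnegative. We determine how much total squared error this constraint costs in the worst case over workloads, without privacy amplification. For $k$ epochs in a fixed order, with sufficiently long epochs and model dimension at least $k$, the cost is a factor between $\sqrt k-3$ and $\sqrt k+1$. A loss of order $\sqrt k$ already occurs, at $k$ steps per epoch, for a convolution whose weights are within any fixed $\varepsilon>0$ of those of the prefix sums. Requiring the encoder itself to be nonnegative costs $(1+o(1))\,k/(2\ln k)$ for long epochs. Both gaps persist, up to logarithmic factors, under minimum-separation participation with separation $k$. In contrast, for linear optimizers with $m$ state vectors, the Gram constraint costs only $O(\sqrt m\log^2(2k))$ under either schema, for every learning-rate schedule.

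## 1 Introduction

Matrix mechanisms make gradient-based training differentially private (DP) by correlating noise across steps. The optimizer is written as a lower-triangular workload $A$ and factored as $A=BC$. Gaussian noise is then added between the encoder $C$ and the decoder $B$ (Li et al., 2015; Denisov et al., 2022).

Choquette-Choo et al. (2023a), henceforth CMRT, extended this framework to $k$ epochs of $b$ steps. Sensitivity then depends on the off-diagonal entries of $X=C^\top C$. To make it easy to evaluate and independent of the model dimension, they optimize over $X\ge0$ entrywise. They conjecture that this costs nothing for prefix sums. On a six-step momentum workload, they find that it raises the root error only from 16.114 to 16.134.

Many other mechanisms satisfy the stronger condition $C\ge0$. We ask how much can be gained by dropping these sign restrictions.

**Our Contributions.** All factors below refer to total squared error at equal privacy. The lower bounds hold in every model dimension $d$. The upper bounds are stated for $d\ge k$, and hold for smaller $d$ with an extra factor $\pi/2$.

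1) We show that the constraint $X\ge0$ costs at most $1+\sqrt k$, for every workload and every schema with at most $k$ participations. For fixed-order epochs and large $b$, this is tight up to an additive 4 (Theorem 3.1).

2) For $b\le k$, we give an explicit convolution with weights in $[1-\varepsilon,1+\varepsilon]$ on which the cost is $\Omega(\varepsilon^2\min\{b,\sqrt k\})$ (Theorem 3.2).

3) We show that the worst-case cost of $C\ge0$ for fixed-order epochs is $\Theta(\min\{b,k/\ln(ek)\})$, and find the leading constant for long epochs (Theorem 4.1).

4) We extend the lower bounds to larger schemas, up to logarithmic factors. Under minimum separation they also apply to the standard absolute-value bound on sensitivity (Theorem 5.1).

5) We show that, with at most one participation per epoch, a gap polynomial in $k$ requires an optimizer with large state (Theorem 5.2).

**Related work.** The closest result is the numerical comparison in CMRT's appendix on nonnegativity constraints. We know of no earlier unbounded gap.

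Choquette-Choo et al. (2023b) introduced minimum-separation participation for banded factorizations, together with the absolute-value bound. Kalinin and Lampert (2024) computed the sensitivity of nonnegative decreasing Toeplitz encoders. Kalinin et al. (2025) showed that such encoders attain the optimal order of error for SGD with constant learning rate, momentum and weight decay. Nonnegative encoders are also the setting of amplification analyses (Choquette-Choo et al., 2024). Pillutla et al. (2025) survey the area.

Our tools are classical:

- Lemma 2.4 is a weighted form of the singular value bound of Li and Miklau (2013), which also underlies CMRT's dual.
- Positive definite functions on spheres are used as in Schoenberg (1942) and Delsarte et al. (1977).
- Our Gaussian thresholding resembles the rounding of Karger et al. (1998).
- The explicit examples use mutually unbiased bases (Calderbank et al., 1997) and their quadratic-phase construction (Wootters and Fields, 1989).

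## 2 Sensitivity and Sign Constraints with Multiple Participations

A *schema* $\Pi$ is a family of patterns $\pi\subseteq[n]$ that covers $[n]$. Throughout, every pattern has at most $k$ elements. In *$(k,b)$-participation*, $n=kb$ and the patterns are the $b$ residue classes modulo $b$. The *epochs* are the $k$ consecutive blocks of $b$ steps.

We write $X\ge0$ for the entrywise order, $X\succeq0$ for the semidefinite order, and $X_\pi$ for a principal submatrix. The operator and nuclear norms are $\|\cdot\|$ and $\|\cdot\|_*$, and $J$ is the all-ones matrix.

**Sensitivity.** An encoder has $n$ columns and any number of rows. For contributions of norm at most one in dimension $d\ge k$, its squared sensitivity is

$$s(X)=\max_{\pi\in\Pi}s_\pi(X),\qquad s_\pi(X)=\max\{\langle X_\pi,\Gamma\rangle:\Gamma\succeq0,\ \Gamma_{ii}=1\}.$$

Taking $\Gamma=I$ and $\Gamma=J$ gives $s_\pi(X)\ge\operatorname{tr}X_\pi$ and $s_\pi(X)\ge\mathbf 1^\top X_\pi\mathbf 1$. When $X\ge0$, the second is an equality and the sensitivity is the same in every dimension.

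For general $X$, lowering $d$ decreases the squared sensitivity by a factor of at most $\pi/2$ (Nesterov, 1998). This justifies the remark on dimension in Section 1.

The *absolute-value bound* is $s_{\rm abs}(X)=\max_\pi\sum_{i,j\in\pi}|X_{ij}|\ge s(X)$.

**Losses and prices.** The optimal loss of a workload is

$$\mathcal L(A)=\inf_{A=BC}s(C^\top C)\,\|B\|_F^2 .$$

We consider three variants:

- $\mathcal L_{\rm abs}$ uses $s_{\rm abs}$ in place of $s$.
- $\mathcal L_{\rm gram}$ requires $C^\top C\ge0$. This is the program solved in CMRT's experiments.
- $\mathcal L_{\rm enc}$ requires $C\ge0$.

Thus $\mathcal L\le\mathcal L_{\rm abs}\le\mathcal L_{\rm gram}\le\mathcal L_{\rm enc}$. The *price* $P_\bullet(\Pi)$ is the supremum of $\mathcal L_\bullet(A)/\mathcal L(A)$ over invertible lower-triangular $A$. For $(k,b)$-participation we write $P_\bullet(k,b)$. All proofs are in the appendices.

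**Lemma 2.1.** *The square root of each of the four losses is a norm that depends only on $A^\top A$. The prices do not change if $A$ ranges over all nonzero matrices with $n$ columns. Each $P_\bullet(k,b)$ is nondecreasing in $k$ and in $b$.*

**Proposition 2.2.** *Under $(k,b)$-participation, requiring every $X_\pi$ to be diagonal does not increase $\mathcal L$. Also, $P_{\rm enc}(k,b)\le b$.*

This is a routine consequence of semidefinite duality. It shows that, for fixed-order epochs, the cost of nonnegativity comes entirely from pairs of steps that share no example.

**Removing negative entries.** Let $g$ be a standard Gaussian. For an integer $r\ge1$, let $\tau_r\ge0$ be the unique solution of $\tau=(r-1)\,\mathbb E(g-\tau)_+$, and set $\kappa_r=1/\Pr(g>\tau_r)$.

**Lemma 2.3.** *Suppose that, for each $\pi$, the columns of $C$ indexed by $\pi$ span at most $r$ dimensions. Let $X=C^\top C$.*

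*(a) There is $X'\succeq X$ with $X'\ge0$ and $s_\pi(X')\le(1+\sqrt r)\,s_\pi(X)$ for all $\pi$.*

*(b) There is $C'\ge0$ such that $X'=C'^\top C'\succeq X$ and $s_\pi(X')\le\kappa_r\,s_\pi(X)$ for all $\pi$.*

*Moreover, $\kappa_r\le(1+o(1))\,r/(2\ln r)$ as $r\to\infty$.*

If $C'^\top C'\succeq C^\top C$, then $C=KC'$ with $\|K\|\le1$. The decoder $BK$ therefore works for $C'$ and has no larger Frobenius norm. Since $r=k$ is always admissible, the lemma bounds both prices.

**Certifying a gap.** Our lower bounds come from matrices that have a small inner product with every allowed Gram matrix.

**Lemma 2.4.** *Let $\bullet\in\{{\rm gram},{\rm enc}\}$ and $Z\succeq0$. Suppose $\langle Z,X\rangle\le\gamma\,s(X)$ for every $X$ allowed in $\mathcal L_\bullet$.*

*(a) Every $A$ satisfies $\mathcal L_\bullet(A)\ge\|AZ^{1/2}\|_*^2/\gamma$.*

*(b) If $R=V^\top V$ and $\langle Z,R\rangle>0$, then $A=(VZV^\top)^{1/2}V$ satisfies*

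$$\frac{\mathcal L_\bullet(A)}{\mathcal L(A)}\ge\frac{\langle Z,R\rangle}{\gamma\,s(R)} .$$

*Part (a) also holds for $\mathcal L_{\rm abs}$, with $s_{\rm abs}$ in the hypothesis.*

## 3 Nonnegative Gram Matrices for Multiple Epochs

Our main result determines how far the program solved by CMRT can be from the optimum.

**Theorem 3.1.**

*(a) Every schema with at most $k$ participations has $P_{\rm gram}(\Pi)\le1+\sqrt k$.*

*(b) For every $k$ and all sufficiently large $b$, $P_{\rm gram}(k,b)\ge\sqrt k-3$.*

*(c) If $k=4^t$ with $t\ge1$, and $b\le k+2$ is even, then*

$$P_{\rm gram}(k,b)\ge\frac{b\,(1+\sqrt k)}{b+\sqrt k-1}.$$

*At $b=k+2$ the right side exceeds $\sqrt k$.*

*(d) For all $k$ and $b$, $P_{\rm gram}(k,b)=\Theta(\min\{b,\sqrt k\})$.*

**Remark.** The gap is visible at practical sizes. CMRT train with $(k,b)=(20,100)$ and $(6,342)$. Part (c) at $(16,18)$ and $(4,6)$, with monotonicity and part (a), gives

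$$4.28\le P_{\rm gram}(20,100)\le5.48,\qquad 2.57\le P_{\rm gram}(6,342)\le3.45 .$$

These are worst cases over workloads, and are not claims about the workloads in their experiments.

**Where the gap comes from.** In (c), the good encoder gives each pattern its own orthonormal basis of a common space $\mathbb R^k$. Repeated participations are then orthogonal, while all patterns share the same $k$ measurements. Inner products between unbiased bases are $\pm1/\sqrt k$. Adding $J/\sqrt k$ makes these nonnegative, but adds $k^{3/2}$ to a squared sensitivity of $k$. The theorem shows that no repair is substantially cheaper once $b\gg\sqrt k$.

**Workloads close to prefix sums.** The same effect occurs for causal, time-invariant workloads with nearly constant weights.

**Theorem 3.2.** *There is an absolute constant $c>0$ with the following property. For all $1\le b\le k$ and $0<\varepsilon\le1$, there is an explicit lower-triangular Toeplitz matrix $A_{ij}=a_{i-j}$, with $a_0=1$ and $|a_t-1|\le\varepsilon$ for $0\le t<n$, such that under $(k,b)$-participation*

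$$\mathcal L(A)\le9nk^2,\qquad \mathcal L_{\rm gram}(A)\ge c\,\varepsilon^2\min\{b,\sqrt k\}\,\mathcal L(A).$$

**Remark.** Take $b=k$ and $\varepsilon=k^{-1/8}$. The workloads then approach the prefix-sum matrix uniformly in their entries, while the cost of nonnegativity tends to infinity.

## 4 Nonnegative Encoders

Tree aggregation and banded square roots have $C\ge0$. Splitting an arbitrary encoder into its positive and negative parts shows that this restriction costs at most $2k$. Only a logarithmic factor of that bound can be saved.

**Theorem 4.1.**

*(a) Every schema with at most $k$ participations has $P_{\rm enc}(\Pi)\le\kappa_k$.*

*(b) For every $k$, $\lim_{b\to\infty}P_{\rm enc}(k,b)\ge k/(2\ln k+2)$. Hence this limit is $(1+o(1))\,k/(2\ln k)$ as $k\to\infty$.*

*(c) For all $k$ and $b$, $P_{\rm enc}(k,b)=\Theta(\min\{b,k/\ln(ek)\})$.*

**Remark.** The lower bounds allow encoders with any number of rows, so they also cover square triangular encoders. The encoder constructed in (a) may be rectangular. Together with Theorem 3.1(a), part (b) separates the conditions $C\ge0$ and $C^\top C\ge0$ by a factor $\Omega(\sqrt k/\log k)$.

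## 5 Other Schemas and Optimizers

**Overlapping patterns.** The *$b$-minimum-separation* schema consists of the subsets of $[kb]$ whose elements are at least $b$ apart. It contains the $(k,b)$ patterns. So does the schema of one arbitrary step per epoch, which describes reshuffling.

**Theorem 5.1.** *Let $n=kb$, and let $\Pi$ be a schema with at most $k$ participations that contains the $(k,b)$ patterns. For an absolute constant $c>0$,*

$$P_{\rm gram}(\Pi)\ge c\,\frac{\min\{b,\sqrt k\}}{\ln(en)},\qquad P_{\rm enc}(\Pi)\ge c\min\Big\{\frac b{\ln(eb)},\frac k{\ln(ek)}\Big\}.$$

*For $b$-minimum separation, the first bound also holds for $P_{\rm abs}(\Pi)$.*

For fixed-order epochs, Proposition 2.2 gives $P_{\rm abs}=1$. Under minimum separation, the absolute-value bound can lose a polynomial factor even when the encoder is optimized for it.

**Optimizers with small state.** Say that a lower-triangular $A$ has *memory $m$* if, for every $t$, its submatrix with rows after $t$ and columns up to $t$ has rank at most $m$. This holds for any linear optimizer whose past gradients act only through $m$ state vectors. SGD has memory 1. SGD with momentum and weight decay has memory 2, under arbitrary schedules for all its coefficients.

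**Theorem 5.2.** *Let $n=kb$, and suppose every pattern has at most one step in each epoch. If $A$ has memory $m\ge1$, then*

$$\frac{\mathcal L_{\rm gram}(A)}{\mathcal L(A)}\le(1+\sqrt m)\,(1+\lceil\log_2k\rceil)^2,\qquad \frac{\mathcal L_{\rm enc}(A)}{\mathcal L(A)}\le\kappa_m\,(1+\lceil\log_2k\rceil)^2 .$$

*Conversely, let $m=4^t$ with $t\ge1$, $k>m$ and $b\ge m+2$. Under $(k,b)$-participation, some invertible workload of memory $m$ has $\mathcal L_{\rm gram}(A)>\sqrt m\,\mathcal L(A)$.*

## 6 Discussion and Conclusions

For long fixed-order epochs and $d\ge k$, the factorizations computed by CMRT can be improved by a factor $\sqrt k+O(1)$ on some workloads, and by no more on any. The remedy is simple: constrain only the entries within a pattern, a variant that CMRT also consider. By Proposition 2.2, that variant loses nothing. Under minimum separation the same remedy fails, by Theorem 5.1.

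Our results concern unamplified Gaussian mechanisms and total squared error. We do not address CMRT's conjecture for the exact prefix-sum matrix. We also do not know whether the logarithmic factors in Theorems 5.1 and 5.2 are needed.

## A Analysis for Section 2

### A.1 Proof of Lemma 2.1

Take $A_1=B_1C_1$ and $A_2=B_2C_2$, both with sensitivity one. Stacking $\sqrt\alpha\,C_1$ on $\sqrt{1-\alpha}\,C_2$ preserves both sign constraints and gives sensitivity at most one. The corresponding decoder for $A_1+A_2$ has squared norm $\|B_1\|_F^2/\alpha+\|B_2\|_F^2/(1-\alpha)$. Optimizing $\alpha$ proves the triangle inequality.

Homogeneity is clear. Positivity follows from $\|A\|_F^2\le\|B\|_F^2\operatorname{tr}X\le n\|B\|_F^2\,s(X)$.

Two workloads with the same $A^\top A$ differ by a partial isometry on the left, which can be absorbed into $B$. For $\delta>0$, the matrix $A^\top A+\delta^2I$ is the Gram matrix both of $A$ stacked on $\delta I$ and of an invertible lower-triangular matrix. Letting $\delta\to0$ proves the second claim.

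For monotonicity, view the steps as a $k\times b$ array and pad the workload with zero columns. No loss changes, because neither deleting encoder columns nor adding zero columns increases sensitivity. ∎

### A.2 Proof of Proposition 2.2

Semidefinite duality gives a diagonal $D_\pi\succeq X_\pi$ with $\operatorname{tr}D_\pi=s_\pi(X)$. The matrix $X+\bigoplus_\pi(D_\pi-X_\pi)$ dominates $X$, has diagonal pattern blocks, and has the same sensitivity.

By Cauchy–Schwarz,

$$X\preceq b\bigoplus_\pi X_\pi\preceq b\bigoplus_\pi D_\pi. \tag{1}$$

The last matrix has a nonnegative diagonal square root and squared sensitivity $b\,s(X)$. ∎

### A.3 Proof of Lemma 2.3

Zero columns of $C$ will remain zero, so we ignore them. For the other columns $c_i$, put $u_i=c_i/\|c_i\|$ and $R_{ij}=\langle u_i,u_j\rangle$.

Let $f(t)=\sum_{l\ge0}f_lt^l$ have summable nonnegative coefficients, with $f_1=1$ and $f\ge0$ on $[-1,1]$. Define

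$$X'_{ij}=\|c_i\|\,\|c_j\|\,f(R_{ij}).$$

Then $X'\ge0$, and $X'\succeq X$ by the Schur product theorem.

For $l\ge1$, the matrix $(R_{ij}^{l-1})$ is positive semidefinite with unit diagonal. Hence

$$\sum_{i,j\in\pi}\|c_i\|\|c_j\|R_{ij}^l=\sum_{i,j\in\pi}X_{ij}R_{ij}^{l-1}\le s_\pi(X).$$

For $l=0$, the matrix $M=\sum_{i\in\pi}c_iu_i^\top$ has rank at most $r$. Hence

$$\Big(\sum_{i\in\pi}\|c_i\|\Big)^2=(\operatorname{tr}M)^2\le r\|M\|_F^2=r\sum_{i,j\in\pi}X_{ij}R_{ij}\le r\,s_\pi(X).$$

Since $s_\pi(X')=\mathbf 1^\top X'_\pi\mathbf 1$, summing over $l$ gives

$$s_\pi(X')\le\big(f(1)+(r-1)f(0)\big)\,s_\pi(X). \tag{2}$$

**Part (a).** Take $f(t)=\frac{\sqrt r}2\big(t+\frac1{\sqrt r}\big)^2$. The factor in (2) is $1+\sqrt r$.

**Part (b).** Write $\tau=\tau_r$, $q=\Pr(g>\tau)$ and $\eta=\mathbb E(g-\tau)_+$. Let $\varphi(z)=(z-\tau)_+/q$, and let $f(t)=\mathbb E\,\varphi(g)\varphi(g')$ for standard Gaussians of correlation $t$.

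The coefficients of $f$ are the squared normalized Hermite coefficients of $\varphi$. Integration by parts gives $\mathbb E\,g(g-\tau)_+=q$. Therefore $f_1=1$ and $\mathbb E(g-\tau)_+^2=q-\tau\eta$. The factor in (2) is

$$\frac{q-\tau\eta+(r-1)\eta^2}{q^2}=\frac1q=\kappa_r .$$

Furthermore, $X'=\mathbb E\,xx^\top$, where $x_i=\|c_i\|\varphi(\langle u_i,z\rangle)\ge0$ and $z$ is a standard Gaussian vector. The convex cone generated by $\{xx^\top:x\ge0\}$ is closed, since its trace-one section is the convex hull of a compact set. So $X'=C'^\top C'$ for a finite matrix $C'\ge0$.

**Size of $\kappa_r$.** For $r\ge2$, the inequality $q\ge\tau\eta$ gives $\kappa_r\le(r-1)/\tau_r^2$. Fix $0<\delta<1$ and let $\sigma=\sqrt{2(1-\delta)\ln r}$. For large $r$,

$$(r-1)\,\mathbb E(g-\sigma)_+\ge(r-1)\Pr(g>\sigma+1)=r^{\delta-o(1)}>\sigma .$$

The function $\tau\mapsto\tau-(r-1)\mathbb E(g-\tau)_+$ is increasing, so $\tau_r>\sigma$. ∎

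### A.4 Proof of Lemma 2.4

For any allowed factorization,

$$\|AZ^{1/2}\|_*^2\le\|B\|_F^2\,\|CZ^{1/2}\|_F^2=\|B\|_F^2\langle Z,X\rangle\le\gamma\,s(X)\|B\|_F^2 .$$

This proves (a), and the same line applies to $s_{\rm abs}$.

For (b), let $K=(VZV^\top)^{1/2}$, so that $\|K\|_F^2=\langle Z,R\rangle$. The factorization $A=KV$ gives $\mathcal L(A)\le s(R)\langle Z,R\rangle$. Also $AZA^\top=K^4$, so $\|AZ^{1/2}\|_*=\operatorname{tr}K^2=\langle Z,R\rangle$. Now apply (a). ∎

### A.5 A certificate from small inner products

Suppose $\Pi$ contains the $(k,b)$ patterns. Summing over them gives $\operatorname{tr}X\le b\,s(X)$, and (1) gives $\mathbf 1^\top X\mathbf 1\le b^2s(X)$. So if $R$ has unit diagonal and $|R_{ij}|\le\mu$ for $i\ne j$, then

$$\langle R,X\rangle\le b(1+\mu b)\,s(X)\qquad\text{for all }X\succeq0\text{ with }X\ge0. \tag{3}$$

## B Analysis for Section 3

### B.1 Proof of Theorem 3.1

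Part (a) is Lemma 2.3(a) with $r=k$.

**Part (b): an inequality on the sphere.** We may assume $k>16$, since every price is at least one. Let $t=-1/\sqrt k$. Let $T$ be the self-adjoint operator on $L^2(S^{k-1})$, with the uniform probability measure, for which $TF(u)$ is the average of $F$ over $\{u':\langle u,u'\rangle=t\}$.

By the Funk–Hecke theorem and Laplace's integral formula (Müller, 1966), $T$ acts on spherical harmonics of degree $l$ as multiplication by $\mathbb E\,\zeta^l$. Here

$$\zeta=t+\mathrm i\sqrt{1-t^2}\,\xi,$$

and $\xi$ is a coordinate of a uniform point of $S^{k-2}$.

We have $\mathbb E\xi^2=1/(k-1)$ and $\mathbb E\xi^4=3/(k^2-1)$. It follows that $\mathbb E\zeta<0$, $\mathbb E\zeta^2=0$ and $\mathbb E|\zeta|^4\le6/k^2$. Since $|\zeta|\le1$, every $l\ge3$ satisfies

$$|\mathbb E\zeta^l|\le\mathbb E|\zeta|^3\le(6/k^2)^{3/4}\le4k^{-3/2}.$$

Consequently, for all $F\in L^2(S^{k-1})$,

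$$\langle F,TF\rangle\le(\mathbb EF)^2+4k^{-3/2}\,\mathbb EF^2. \tag{4}$$

**Part (b): the certificate.** Partition the orthogonal group $O(k)$ into finitely many measurable cells of operator-norm diameter at most $\delta$. Let $b$ be their number, and identify the cells with the patterns. Let $w_\pi$ be the Haar measure of cell $\pi$. Index the steps by pairs $(\pi,a)$ with $a\in[k]$.

Draw a Haar matrix $O$ and an independent uniform $a\in[k]$. Let $\pi(O)$ be the cell of $O$, and let $o_a$ be its $a$-th column. For $x\in\mathbb R^n$, define

$$F_x(u)=\mathbb E\big[x_{(\pi(O),a)}\mid o_a=u\big].$$

Write $\langle F_x,TF_x\rangle=x^\top Qx$ with $Q$ symmetric. Both $x\mapsto F_x$ and $T$ preserve nonnegativity, so $Q\ge0$.

Jensen's inequality gives

$$(\mathbb EF_x)^2\le k^{-2}\sum_\pi w_\pi(\mathbf 1^\top x_\pi)^2,\qquad \mathbb EF_x^2\le k^{-1}\sum_\pi w_\pi\|x_\pi\|^2 .$$

Put $\beta=4/\sqrt k$. By (4),

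$$Z=\bigoplus_\pi w_\pi(J+\beta I)-k^2Q\succeq0 .$$

Every Gram matrix $X\ge0$ has $\langle Q,X\rangle\ge0$. Hence $\langle Z,X\rangle\le(1+\beta)\,s(X)$.

**Part (b): the good encoder.** Choose one orthogonal matrix in each cell, and use its columns as the columns of $V$ on the corresponding pattern. Then $R=V^\top V$ has $R_\pi=I$, so $s(R)=k$.

Applying $x\mapsto F_x$ to the rows of $V$ gives a map $F:S^{k-1}\to\mathbb R^k$ with $\|F(u)\|\le1$ and $\|F(u)-u\|\le\delta$. For a uniform pair $(u,u')$ with inner product $t$,

$$\langle Q,R\rangle=\mathbb E\langle F(u),F(u')\rangle\le-1/\sqrt k+2\delta .$$

Therefore $\langle Z,R\rangle\ge k(1+\beta)+k^{3/2}-2\delta k^2$. Lemma 2.4(b) gives

$$P_{\rm gram}(k,b)\ge1+\frac{\sqrt k-2\delta k}{1+\beta}.$$

As $\delta\to0$, the right side tends to $1+k/(\sqrt k+4)$, which is strictly greater than $\sqrt k-3$. Monotonicity in $b$ completes the proof of (b).

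**Part (c).** For $k=4^t$, there are $k/2+1$ orthonormal bases of $\mathbb R^k$ such that vectors from different bases have inner product $\pm1/\sqrt k$ (Calderbank et al., 1997). Form $V$ by assigning $b/2$ of these bases and their $b/2$ negatives to the $b$ patterns. Then $VV^\top=bI$ and $V\mathbf 1=0$, and $R=V^\top V$ has $s(R)=k$.

Let $N_{ij}=1$ if $i$ and $j$ lie in the same pattern, and $N_{ij}=0$ otherwise. By (1), $J\preceq bN$. Thus

$$Z=\sqrt k\,R+bN-J\succeq0 .$$

Entries of $Z$ between different patterns are nonpositive. Entries within a pattern are at most $b+\sqrt k-1$. So Lemma 2.4 applies with $\gamma=b(b+\sqrt k-1)$. Finally,

$$\langle Z,R\rangle=\sqrt k\cdot kb^2+b\cdot kb=kb^2(1+\sqrt k),$$

and dividing by $\gamma k$ gives the claim.

**Part (d).** The upper bound follows from (a) and Proposition 2.2. The lower bound is trivial if $k<4$ or $b=1$. Otherwise, round $k$ down to a power of four $k'$, and round $\min\{b,k'+2\}$ down to an even number. Then apply (c) and monotonicity. ∎

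### B.2 Proof of Theorem 3.2

**Prefix sums.** Let $S$ be the prefix-sum matrix. Consider the nonnegative encoder that measures every single step and every epoch sum. Its squared sensitivity is $2k$. Each prefix is a sum of at most $k+b\le2k$ of these measurements. Thus

$$\mathcal L(S)\le\mathcal L_{\rm gram}(S)\le4nk^2. \tag{5}$$

If $k<100$ or $b<4$, then $A=S$ works for any $c\le1/10$. From now on, assume $k\ge100$ and $b\ge4$.

**A positive definite sequence.** Choose a prime $p$ with $k/2<p\le k$. Let $\omega$ be a primitive $p$-th root of unity, and let $h=\lceil b/2\rceil\le p$. For integers $x,y$, put

$$G(x,y)=\frac1p\operatorname{Re}\sum_{j=0}^{p-1}\omega^{xj+yj^2}.$$

Then $G(0,0)=1$, and $G(x,0)=0$ when $p\nmid x$. When $p\nmid y$, the quadratic Gauss sum has modulus $\sqrt p$, so $|G(x,y)|\le p^{-1/2}$.

For $|x|<p$ and $|y|<h$, the integers $xb+y$ are distinct. Define

$$\rho(xb+y)=\Big(1-\frac{|x|}p\Big)\Big(1-\frac{|y|}h\Big)G(x,y),$$

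and let $\rho$ vanish on all other integers.

Extended by zero, the right side is a product of positive definite functions on $\mathbb Z^2$. Its Fourier transform $\Phi$ is therefore nonnegative. The Fourier transform of $\rho$ is $\theta\mapsto\Phi(b\theta,\theta)$, so $\rho$ is positive definite on $\mathbb Z$. In addition:

- $\rho(0)=1$, and $|\rho(t)|\le p^{-1/2}$ for $t\ne0$;
- $\rho$ vanishes at nonzero multiples of $b$;
- $\rho(t)=0$ for $|t|\ge n$.

**The perturbation.** Choose unit vectors $v_1,\dots,v_{2n}$ with $\langle v_i,v_j\rangle=\rho(i-j)$. For $i,j\in[n]$, set

$$R_{ij}=\rho(i-j),\qquad H_{ij}=\langle v_i,v_{n+j}\rangle=\rho(n-i+j).$$

The matrix $H$ is strictly lower triangular and Toeplitz, with entries of modulus at most $p^{-1/2}$.

We have $H=B_0C_0$, where $B_0$ has rows $v_1,\dots,v_n$ and $C_0$ has columns $v_{n+1},\dots,v_{2n}$. Here $B_0B_0^\top=C_0^\top C_0=R$, and $R_\pi=I$ for every pattern. Hence

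$$\mathcal L(H)\le nk. \tag{6}$$

**The size of $H$.** For $p\nmid y$, the symmetry $j\mapsto-j$ gives $G(x,y)=p^{-1}\sum_j\operatorname{Re}(\omega^{yj^2})\,\omega^{xj}$. By Parseval's identity,

$$\sum_{x=0}^{p-1}G(x,y)^2=\frac1p\sum_j\big(\operatorname{Re}\omega^{yj^2}\big)^2=\frac{1+G(0,2y)}2\ge\frac12-\frac1{2\sqrt p}.$$

Each term on the left is at most $1/p$. At most $p/8+2$ of the indices lie outside $[p/16,15p/16]$. Since $p>50$, the indices inside this interval contribute at least $1/4$.

For such $x$ and for $1\le y\le h/2$, we have $xb+y\ge n/32$, and the two triangular factors have product at least $1/32$. There are at least $b/6$ such values of $y$. Therefore, for an absolute $c_0>0$,

$$\|H\|_F^2=\sum_{t=1}^{n-1}t\,\rho(t)^2\ge c_0\,nb .$$

**The constrained loss of $H$.** By (1), $R\preceq bI$. So $\|B_0\|^2\le b$ and $H^\top H\preceq bR$. We can thus write $H=KR^{1/2}$ with $\|K\|\le\sqrt b$, which gives

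$$\|H\|_F^2=\operatorname{tr}(HR^{1/2}K^\top)\le\sqrt b\,\|HR^{1/2}\|_* .$$

Let $M=\min\{b,\sqrt k\}$. Apply Lemma 2.4(a) with $Z=R$, using (3) with $\mu=p^{-1/2}$. For an absolute $c_1>0$,

$$\mathcal L_{\rm gram}(H)\ge\frac{c_0^2\,n^2}{1+b/\sqrt p}\ge c_1\,nkM. \tag{7}$$

**Conclusion.** Take $A=S+\varepsilon\sqrt p\,H$, which has the required weights. Lemma 2.1 and (5)–(7) give

$$\sqrt{\mathcal L(A)}\le3k\sqrt n,\qquad \sqrt{\mathcal L_{\rm gram}(A)}\ge\big(\varepsilon\sqrt{c_1M/2}-2\big)k\sqrt n .$$

If $c_1\varepsilon^2M\ge32$, the ratio of the losses is at least $c_1\varepsilon^2M/72$. Otherwise the same bound holds because the ratio is at least one. ∎

## C Analysis for Section 4

### C.1 A certificate for nonnegative encoders

Suppose $\Pi$ contains the residue classes $\pi_1,\dots,\pi_b$. Let $V\in\mathbb R^{r\times n}$ have unit columns $v_i$, and let $R=V^\top V$. Define

$$\lambda(V)=\max_{\|y\|=1}\sum_{a=1}^b\max_{i\in\pi_a}\langle v_i,y\rangle^2 .$$

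Equivalently, $\lambda(V)$ is the largest squared operator norm of a submatrix of $V$ with one column from each class.

For $x\ge0$ and a unit vector $y$, we have $\langle Vx,y\rangle\le\sum_a(\mathbf 1^\top x_{\pi_a})\max_{i\in\pi_a}|\langle v_i,y\rangle|$. By Cauchy–Schwarz,

$$x^\top Rx\le\lambda(V)\sum_a(\mathbf 1^\top x_{\pi_a})^2 .$$

Summing over the rows of an encoder $C\ge0$ gives $\langle R,X\rangle\le b\,\lambda(V)\,s(X)$.

Note that $\|VR^{1/2}\|_*=\operatorname{tr}R=n$. Lemma 2.4(a) and the factorization $V=I\cdot V$ now give

$$\mathcal L_{\rm enc}(V)\ge\frac{k^2b}{\lambda(V)},\qquad \mathcal L(V)\le r\,s(R). \tag{8}$$

### C.2 A random workload

**Lemma C.1.** *Suppose $\Pi$ contains the $(k,b)$ patterns, and let $r=\lceil k+\ln|\Pi|\rceil$. There is $V\in\mathbb R^{r\times n}$ with unit columns such that*

$$s(R)=O(k),\qquad\lambda(V)=O\Big(1+\frac{b\ln(ek)}r\Big),\qquad\max_{i\ne j}|R_{ij}|\le\mu:=\sqrt{\frac{2\ln(4n^2)}r}.$$

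*Proof.* Take independent uniform entries $\pm1/\sqrt r$. An $r\times l$ matrix of independent signs has norm $O(\sqrt r+\sqrt l+t)$ with probability at least $1-2e^{-t^2}$ (Vershynin, 2018, Theorem 4.4.5).

Apply this to the columns of each pattern, with $t^2=\ln(8|\Pi|)$. Except with probability $1/4$, every $R_\pi$ has norm $O(1)$, and then $s_\pi(R)\le k\|R_\pi\|=O(k)$.

Apply it next to the $k^b$ choices of one column per class, with $t^2=\ln(8k^b)$. This bounds $\lambda(V)$ except with probability $1/4$.

Hoeffding's inequality gives $\Pr(|R_{ij}|>\mu)\le2e^{-r\mu^2/2}$, so the third bound also fails with probability at most $1/4$. Some outcome therefore satisfies all three bounds. ∎

Substituting this $V$ in (8) gives

$$P_{\rm enc}(\Pi)=\Omega\Big(\frac{kb}{r+b\ln(ek)}\Big). \tag{9}$$

### C.3 Proof of Theorem 4.1

Part (a) is Lemma 2.3(b) with $r=k$.

For (b), the limit exists by monotonicity and (a). Assign an independent Haar orthonormal basis of $\mathbb R^k$ to each pattern. Then $r=k$ and $s(R)=k$, so (8) gives $P_{\rm enc}(k,b)\ge b/\lambda(V)$.

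The functions $y\mapsto\max_{i\in\pi_a}\langle v_i,y\rangle^2$ are independent, identically distributed and 2-Lipschitz on the sphere. By the law of large numbers on finite nets, their averages converge uniformly. Thus, almost surely,

$$\frac{\lambda(V)}b\longrightarrow\frac1k\,\mathbb E\max_{i\le k}g_i^2\le\frac1k\int_0^\infty\min\{1,ke^{-t/2}\}\,dt=\frac{2\ln k+2}k,$$

where the $g_i$ are independent standard Gaussians. This proves the lower bound. The matching upper bound is the estimate of $\kappa_k$ in Lemma 2.3.

For (c), the upper bound follows from (a) and Proposition 2.2. The lower bound is (9) with $|\Pi|=b$, for which $r=O(k+b)$. ∎

## D Analysis for Section 5

### D.1 Proof of Theorem 5.1

There are at most $(eb)^k$ subsets of $[kb]$ of size at most $k$. So Lemma C.1 has $r=O(k\ln(eb))$, and (9) gives the bound on $P_{\rm enc}$.

For the same $V$, we have $\mathcal L(V)=O(rk)$. By (3) and Lemma 2.4(a), $\mathcal L_{\rm gram}(V)\ge k^2b/(1+\mu b)$. Therefore

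$$P_{\rm gram}(\Pi)=\Omega\Big(\frac{kb}{r+b\sqrt{r\ln(en)}}\Big)=\Omega\Big(\frac{\min\{b,\sqrt k\}}{\ln(en)}\Big).$$

Now let $\Pi$ be $b$-minimum separation, and let $X\succeq0$ have arbitrary signs. We bound $\sum_{i,j}|X_{ij}|$ in two parts.

**Equal or adjacent epochs.** Since $|X_{ij}|\le(X_{ii}+X_{jj})/2$, these pairs contribute at most $3b\operatorname{tr}X\le3b^2s_{\rm abs}(X)$.

**All other pairs.** Mark each epoch independently with probability $1/2$. Keep the marked epochs that have no marked immediate predecessor, and choose a uniform step in each. The result is a pattern of $\Pi$. It contains any given pair of steps from distinct nonadjacent epochs with probability at least $1/(16b^2)$. So these pairs contribute at most $16b^2s_{\rm abs}(X)$.

It follows that $\langle R,X\rangle\le b(1+19\mu b)\,s_{\rm abs}(X)$. Using this in place of (3) proves the bound on $P_{\rm abs}$. ∎

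### D.2 Proof of Theorem 5.2

We use the dyadic decomposition behind tree aggregation (Dwork et al., 2010). Recursively halve the list of epochs, to depth $L=\lceil\log_2k\rceil$, and write

$$A=A_0+A_1+\dots+A_L .$$

Here $A_0$ consists of the diagonal blocks of the epochs. For each split at level $l\ge1$, $A_l$ contains the block whose rows are the later half and whose columns are the earlier half.

Fix $l$. Then $A_l=\sum_aP_aAQ_a$, where the $P_a$ are coordinate projections with disjoint supports, and so are the $Q_a$. Given $A=BC$, put $B_a=P_aB$ and $C_a=CQ_a$. Then

$$\sum_a\|B_a\|_F^2\le\|B\|_F^2,\qquad\sum_as_\pi(C_a^\top C_a)\le s_\pi(X). \tag{10}$$

For the second inequality, take the direct sum of the maximizing matrices $\Gamma$, with the identity on any remaining indices.

We next check that Lemma 2.3 applies to each $C_a$ with $r=m$.

- If $l=0$, each pattern meets at most one nonzero column of $C_a$.
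- If $l\ge1$, then $B_aC_a$ has rank at most $m$. Multiply $B_a$ on the right by the projection onto the range of $C_a$, so that $B_a$ has rank at most $m$. Then project the columns of $C_a$ onto the row space of this new $B_a$. The product $B_aC_a$ is unchanged, (10) still holds, and $C_a$ now has rank at most $m$.

Apply Lemma 2.3 to each $C_a$, stack the resulting encoders, and concatenate their decoders. By (10),

$$\mathcal L_{\rm gram}(A_l)\le(1+\sqrt m)\,\mathcal L(A),\qquad\mathcal L_{\rm enc}(A_l)\le\kappa_m\,\mathcal L(A).$$

The triangle inequality over the $L+1$ levels gives both upper bounds.

For the converse, take the workload from the proof of Theorem 3.1(c), with $m$ epochs and $m+2$ patterns. It has $m$ rows and a loss ratio greater than $\sqrt m$. Place its columns in the first $m$ epochs, respecting patterns, and place its rows in the last epoch. Set all other entries to zero.

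The resulting matrix is strictly lower triangular, has memory $m$, and has the same ratio. Adding $\delta I$ makes it invertible and preserves its memory. By Lemma 2.1, the ratio stays above $\sqrt m$ for small $\delta>0$. ∎
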